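\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}

\title{A Maximum Formula and a Short Proof of the\\
  Pareto-Conformity Criterion for the Quotient Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a detour is recommended, some drivers take it and others stay on their route. The \emph{Single Alternative Path (SAP)} problem asks for the recommendation with the smallest overall travel time. The algorithms of Bläsius et al.\ for SAP need the behavior of the drivers to be Pareto-conform, meaning that a dominating path is never a worse recommendation. Their main structural theorem establishes this for the Quotient Model with demand $d$ and threshold function $c$, provided that $c(d)\le 1$ and $c(1-c)\le xc'$. We give a short proof of this theorem. Under the same two conditions, the overall travel time is the maximum of one explicit function that is monotone in the travel times of the two routes, and Pareto-conformity follows in one line. We also show that SAP is NP-complete for the User Equilibrium with affine cost functions.
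\end{abstract}

\section{Introduction}

A sign that recommends a detour can relieve a congested road. How much it helps depends on how many drivers follow it, and this in turn depends on the detour. A faster detour may attract so many drivers that the overall travel time goes up. An algorithm that discards slow detours in favor of fast ones therefore needs a guarantee about the drivers.

Bläsius et al.~\cite{sap} call this guarantee \emph{Pareto-conformity} and base their algorithms for the \emph{Single Alternative Path (SAP)} problem on it. In their \emph{Quotient Model}, $x$ out of $d$ units of traffic take the detour when the travel time on the original route is $c(x)$ times that on the detour. Here $c$ is non-negative, non-decreasing and differentiable, with $c(d)>0$. Their main structural result~\cite[Theorem~15]{sap} is that this model is Pareto-conform whenever
\begin{equation}\label{eq:hyp}
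  c(d)\le 1
  \qquad\text{and}\qquad
  c(x)\bigl(1-c(x)\bigr)\le x\,c'(x)\quad\text{for all }x\in[0,d].
\end{equation}
This is the theorem that makes their algorithms applicable to drivers who decide for themselves.

\subparagraph*{Our Contribution.}
We give a simpler proof of this theorem, with the same hypotheses and conclusion. Let $A(x)$ and $B(x)$ be the travel times on the detour and on the original route. Dominance lowers both functions pointwise. If the drivers split optimally, their cost is the minimum of $xA+(d-x)B$, so Pareto-conformity is immediate. Our observation is that the Quotient Model also solves an optimization problem. Under~\eqref{eq:hyp}, its cost is the \emph{maximum} over $x\in[0,d]$ of
\[
  x\min\{A,\,B/c\}+(d-x)\min\{B,\,cA\},
\]
because this function rises up to the flow chosen by the model and falls afterwards. Pareto-conformity is now immediate for the same reason. Section~\ref{sec:problem} has the definitions and Section~\ref{sec:models} the complete proof.

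The proof in~\cite{sap} instead compares the flows that the model chooses for two different paths. It derives two upper bounds on the cost together with conditions for equality, each in three cases (Lemmas~12 and~13 there), and two inequalities between different paths at different flows (Lemma~14). It then distinguishes which of the two flows is larger. The maximum formula replaces these three lemmas and the final case distinction. It concerns a single path, and it is exact even when nobody or everybody takes the detour.

In Section~\ref{sec:np} we add a short proof that SAP is NP-complete for the User Equilibrium with affine cost functions. The hardness proof in~\cite{sap} uses a model of the drivers that is tailored to the given \textsc{SubsetSum} instance.

\subparagraph*{Related Work.}
The only earlier proof of the theorem that we know is that of Bläsius et al.~\cite{sap}. All definitions in Section~\ref{sec:problem} and all models are theirs, and we keep two ingredients of their arguments, both proved in full below. Lemma~\ref{lem:pointwise} is the calculation they use for the System Optimum. The factors in front of $A$ and $B$ in~\eqref{eq:left} and~\eqref{eq:right} are their functions $g_P$ and $g_Q$, whose monotonicity they also derive from~\eqref{eq:hyp}.

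For $c=1$, the Quotient Model is Wardrop's equilibrium~\cite{wardrop} on two routes. Our formula then amounts to the familiar fact that a rising and a falling curve cross where their minimum is largest. Pareto-conformity is in this case closely related to the absence of Braess's paradox in series-parallel networks, shown by Milchtaich~\cite{milchtaich}. Describing traffic equilibria by an optimization problem goes back to Beckmann et al.~\cite{beckmann}. The optimal value of their potential is in general not the overall travel time, which is the property we need here.

Böther et al.~\cite{boether} extend SAP to an NP-hard problem with several routes and treat it heuristically. Chains of pairs of parallel edges, as in Section~\ref{sec:np}, appear in the reduction of~\cite{sap} and in that of Bhaskar et al.~\cite{bhaskar} for improving a network under equilibrium routing.

\section{The Single Alternative Path Problem}\label{sec:problem}

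\subparagraph*{Problem Formalization.}
We are given a directed graph, an \emph{original} $st$-path $Q$ and a demand $d>0$. Each edge $e$ has a positive, non-decreasing, differentiable cost function $\tau_e$ on $[0,d]$. Paths are simple and are viewed as edge sets. For an edge set $S$, we write $\tau_S=\sum_{e\in S}\tau_e$. Inequalities between functions are meant pointwise.

Suppose that a flow of $x\in[0,d]$ uses an \emph{alternative} $st$-path $P$, and the rest stays on $Q$. The shared edges carry the whole demand, so the travel times per agent on $P$ and on $Q$ are
\[
  A_P(x)=\tau_{P\setminus Q}(x)+\tau_{P\cap Q}(d)
  \qquad\text{and}\qquad
  B_P(x)=\tau_{Q\setminus P}(d-x)+\tau_{P\cap Q}(d).
\]
Both are positive, $A_P$ is non-decreasing and $B_P$ is non-increasing. A \emph{psychological model} assigns a flow $x_P\in[0,d]$ to every $P$. The SAP problem is to find a path $P$ that minimizes the overall travel time
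\[
  \C_P=x_P\,A_P(x_P)+(d-x_P)\,B_P(x_P).
\]

\subparagraph*{Dominance.}
Paths are compared by their cost and by their overlap with $Q$.

\begin{definition}[\cite{sap}]
We write $P_1\preceq P_2$, and say that $P_1$ \emph{dominates} $P_2$, if $\tau_{P_1}\le\tau_{P_2}$ and $\tau'_{P_1\cap Q}\le\tau'_{P_2\cap Q}$. A model in which $\C_{P_1}\le\C_{P_2}$ holds for all such pairs is called \emph{Pareto-conform}.
\end{definition}

We recall how this property leads to an algorithm~\cite[Theorem~3]{sap}. Suppose that the cost functions and their derivatives are encoded additively by vectors in $\mathbb{Q}^k$ and $\mathbb{Q}^\ell$, such that the pointwise order becomes the componentwise order. Label each edge $e$ with the encoding of $(\tau_e,\tau_e')$ if $e\in Q$ and of $(\tau_e,0)$ otherwise. The labels along $P$ add up to the encoding of $(\tau_P,\tau'_{P\cap Q})$. For a Pareto-conform model, an optimal alternative is therefore among the paths returned by one shortest path computation with $k+\ell$ criteria.

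\section{Psychological Models and the Maximum Formula}\label{sec:models}

We use dominance only through the following lemma.

\begin{lemma}\label{lem:pointwise}
If $P_1\preceq P_2$, then $A_{P_1}\le A_{P_2}$ and $B_{P_1}\le B_{P_2}$.
\end{lemma}
\begin{proof}
The function $\delta=\tau_{P_2\cap Q}-\tau_{P_1\cap Q}$ is non-decreasing, since $\delta'\ge0$. Hence
\begin{align*}
  A_{P_2}(x)-A_{P_1}(x)&=\tau_{P_2}(x)-\tau_{P_1}(x)+\delta(d)-\delta(x)\ge0,\\
  B_{P_2}(x)-B_{P_1}(x)&=\delta(d)-\delta(d-x)\ge0.\qedhere
\end{align*}
\end{proof}

The \emph{System Optimum Model} is defined by $\C_P=\min_x\bigl(xA_P(x)+(d-x)B_P(x)\bigr)$, so Lemma~\ref{lem:pointwise} shows that it is Pareto-conform.

The \emph{Quotient Model} is given by a non-negative, non-decreasing, differentiable function $c$ on $[0,d]$ with $c(d)>0$. Its flow $x_P$ is a solution of $B_P(x)/A_P(x)=c(x)$. If there are several, any of them may be chosen. If there is none, then either $B_P<cA_P$ everywhere and $x_P=0$, or $B_P>cA_P$ everywhere and $x_P=d$. As $cA_P-B_P$ is non-decreasing, this definition gives
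\begin{equation}\label{eq:sides}
  cA_P\le B_P\ \text{ on }[0,x_P]\ \text{ if }x_P>0,
  \qquad
  B_P\le cA_P\ \text{ on }[x_P,d]\ \text{ if }x_P<d.
\end{equation}
We now cap the travel time of each route at the value that the equation $B_P=cA_P$ prescribes for it. Reading $B_P(x)/0$ as $\infty$, we obtain the \emph{capped cost}
\[
  F_P(x)=x\min\Bigl\{A_P(x),\frac{B_P(x)}{c(x)}\Bigr\}
        +(d-x)\min\bigl\{B_P(x),\,c(x)A_P(x)\bigr\}.
\]

\begin{lemma}[Maximum formula]\label{lem:max}
In a Quotient Model satisfying~\eqref{eq:hyp}, every alternative $P$ has $\C_P=\max_{x\in[0,d]}F_P(x)$.
\end{lemma}
\begin{proof}
We omit the index $P$ and the argument $x$ of the functions. By~\eqref{eq:sides}, if $x_P>0$, then on $[0,x_P]$ we have
\begin{equation}\label{eq:left}
  F=xA+(d-x)\,cA=\bigl(d-(d-x)(1-c)\bigr)A.
\end{equation}
Since $0\le c\le c(d)\le1$, the functions $d-x$ and $1-c$ take values in $[0,d]$ and $[0,1]$, and both are non-increasing. So $F$ is a product of two non-negative, non-decreasing factors on $[0,x_P]$.

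If $x_P<d$, then on $[x_P,d]$ we have $0<B\le cA$, hence $c>0$ and
\begin{equation}\label{eq:right}
  F=xB/c+(d-x)B=\bigl(d-x+x/c\bigr)B.
\end{equation}
The first factor has derivative $\bigl(c(1-c)-xc'\bigr)/c^2\le0$. So $F$ is a product of two non-negative, non-increasing factors on $[x_P,d]$.

Thus $F$ is largest at $x_P$. There, each minimum in the definition of $F$ either has coefficient zero or, by~\eqref{eq:sides}, equals its first entry. Hence $F(x_P)=\C_P$.
\end{proof}

\begin{theorem}[{\cite[Theorem~15]{sap}}]\label{thm:main}
Every Quotient Model satisfying~\eqref{eq:hyp} is Pareto-conform.
\end{theorem}
\begin{proof}
If $P_1\preceq P_2$, then $F_{P_1}\le F_{P_2}$ by Lemma~\ref{lem:pointwise}, so $\C_{P_1}=\max F_{P_1}\le\max F_{P_2}=\C_{P_2}$ by Lemma~\ref{lem:max}.
\end{proof}

The \emph{User Equilibrium Model} is the case $c(x)=1$, and the \emph{Linear Model} with parameter $\gamma>0$ is the case $c(x)=\gamma x/d$.

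\begin{corollary}[\cite{sap}]
Pareto-conformity holds for the User Equilibrium Model, and for the Linear Model with $0<\gamma\le1$.
\end{corollary}
\begin{proof}
Both have $c(d)\le1$, and $c(1-c)-xc'$ equals $0$ and $-c^2$, respectively.
\end{proof}

\section{Complexity of SAP for the User Equilibrium}\label{sec:np}

The decision version of SAP asks whether some alternative $P$ has $\C_P$ at most a given bound. Its NP-completeness for Pareto-conform models~\cite[Theorem~18]{sap} already holds for the most familiar such model. As in~\cite{sap}, the reduction uses parallel edges and some constant cost functions. Unlike the reduction there, it relies on overlaps with $Q$, so it does not cover the variants of SAP that restrict them.

\begin{theorem}
SAP with the User Equilibrium Model, affine cost functions and rational input is NP-complete.
\end{theorem}
\begin{proof}
For a given path $P$, we obtain $x_P$, and thus $\C_P$, from one linear equation. So the problem is in NP.

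For hardness we use the NP-complete problem \textsc{SubsetSum}~\cite{gj}: given positive integers $m_1,\dots,m_n$ and $w$, do some of the $m_i$ add up to $w$? Take vertices $s=v_0,v_1,\dots,v_{n+1}=t$ and, for $0\le i\le n$, two edges $q_i$ and $p_i$ from $v_i$ to $v_{i+1}$. Let $Q=\{q_0,\dots,q_n\}$, $d=3$, and
\begin{align*}
  \tau_{q_0}(x)&=1+3w, & \tau_{p_0}(x)&=1+wx,\\
  \tau_{q_i}(x)&=1+m_ix, & \tau_{p_i}(x)&=1+4m_i \qquad(1\le i\le n).
\end{align*}
Put $K=\tau_Q(3)$. For an $st$-path $P$, let $\sigma$ be the sum of the $m_i$ with $i\ge1$ and $p_i\in P$. Then
\[
  B_P(x)=K-\sigma x,
  \qquad
  A_P(x)=
  \begin{cases}
    K+\sigma+wx-3w &\text{if }p_0\in P,\\
    K+\sigma &\text{otherwise.}
  \end{cases}
\]
If $p_0\notin P$ or $\sigma>3w$, then $A_P(0)\ge K=B_P(0)$, and Lemma~\ref{lem:max} gives $\C_P\ge F_P(0)=3K$. Otherwise, the two travel times agree exactly at $x_P=(3w-\sigma)/(w+\sigma)\in[0,3]$, and
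\[
  \C_P=3(K-\sigma x_P)=3\Bigl(K-w+\frac{(\sigma-w)^2}{\sigma+w}\Bigr).
\]
Hence $\C_P\le3(K-w)$ if and only if $p_0\in P$ and $\sigma=w$. Such a path exists exactly for the yes-instances of \textsc{SubsetSum}.
\end{proof}

\section{Conclusion}

The System Optimum Model and the Quotient Models satisfying~\eqref{eq:hyp} are Pareto-conform for the same reason. Their cost is an extreme value of a function that is monotone in the travel times of the two routes: a minimum in the first case and a maximum in the second. It would be interesting to find formulas of this kind for models in which the drivers choose among more than two routes.

\end{document}
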